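\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\textsc{Regret}}

\begin{document}
\title{The Price of Outcome-Only Rewards\\ for Reinforcement Learning in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning is sample efficient whenever the optimal action-value function $Q^*$ is Lipschitz in a known low-dimensional metric [Song, Sun'19]. This guarantee uses the reward of every step. We ask what remains of it when the learner sees the whole trajectory but only its total reward. We prove that $\exp(\Omega(\sqrt{H\log A}))$ episodes can then be necessary, where $H$ is the horizon and $A$ is the number of actions. This holds even if the dynamics are known, the metric space is a subset of $[0,1]$, and $Q^*$ is a lookup table of polynomial size. A bound of $\exp(H^{1/4})$ holds with two actions and a nearly exact state abstraction. We also give a model-free algorithm for every metric space whose dependence on the horizon matches the first bound up to logarithmic factors in the exponent. Under the older assumption of Lipschitz rewards and transitions, polynomially many episodes still suffice.
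\end{abstract}

\section{Introduction}

Early guarantees for Reinforcement Learning (RL) in metric spaces assumed that nearby state-action pairs have similar rewards and transitions \cite{kkl03}. Song and Sun \cite{ss19} showed that it is enough for them to have similar optimal values. They run optimistic Q-learning \cite{jabj18} on a net and obtain regret $\widetilde O(H^2T^{(d+1)/(d+2)})$ over $T$ steps in covering dimension $d$. Adaptive discretization \cite{sby19,ck20} and Q-learning with aggregated states \cite{dvz19} build on assumptions of the same kind. The common message is that if $Q^*$ fits in a small table, then the size and complexity of the environment do not matter.

All of these algorithms read a reward after each action. In many applications, such as training language models on verifiable tasks, only the finished trajectory receives a score. Most of the theory of such \emph{outcome feedback} says that it costs little. The loss is polynomial in tabular Markov Decision Processes (MDPs) \cite{emm21}, in linear MDPs \cite{clrs24}, and under coverage conditions with suitable function classes \cite{jrx25,cjrx25}. The closest negative result is that of \cite{cjrx25}: a two-step problem with generalized linear rewards can require a number of episodes exponential in the feature dimension. Exponential dependence on the horizon is also known when the trajectory itself is hidden \cite{zgn26}. Neither result says whether a small table for $Q^*$ suffices when the trajectory is visible.

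We show that it does not, and we determine the price up to logarithmic factors in the exponent. With $H$ actions and covering dimension one, a regret bound $F(H)K^{1-\alpha}$ over $K$ episodes, for fixed $\alpha\in(0,1/5)$, requires $F(H)=\exp(\widetilde\Omega(\sqrt H))$. Our algorithm, \emph{Net-based Comparison Learning} (\textsc{NbCl}), achieves $F(H)=\exp(\widetilde O(\sqrt H))$. With unrestricted action sets the answer is $\exp(\widetilde\Theta(H))$. The lower bound holds with known deterministic dynamics and a binary score. It also holds with known stochastic dynamics and a noiseless score. In contrast, Lipschitz rewards and transitions keep the problem polynomial. So the relaxation from a smooth model to a smooth $Q^*$, which is harmless when rewards are observed, is exponentially expensive when they are not.

In the hard instances, the gain from a lucky action is taken back by the suboptimality of later actions, unless the learner is lucky many times at once. Three ingredients come from lower bounds for linearly realizable $Q^*$: shrinking scales \cite{was21}, forced moves \cite{wsg22} and random termination \cite{wwk21}. Those instances are hard even with per-step rewards, so their $Q^*$ cannot be a small table. The new ingredient is a way to defer the repayment for many rounds while reusing one polynomial-size table. For the algorithm, we borrow blocks of length about $\sqrt H$ \cite{kll23}, estimation of value differences \cite{dlwz19}, action centering \cite{gtmk17} and implicit exploration \cite{neu15}. The new step is to attach a small policy search to each comparison. Errors then grow once per block rather than once per step.

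\section{Preliminaries}

An episodic MDP has states $\cS$, actions $\cA$, horizon $H$, transition kernels $\P_h$ and rewards $r_h(x,a)\in[0,1]$. We write $V_h^\pi,Q_h^\pi$ for the value functions of a policy and $V_h^*,Q_h^*$ for the optimal ones. The \emph{gap} of an action is $g_h(x,a)=V_h^*(x)-Q_h^*(x,a)\in[0,H]$. The \emph{return} of a trajectory $\tau=(x_1,a_1,\dots,x_H,a_H)$ is $R(\tau)=\sum_h r_h(x_h,a_h)$.

Under \emph{outcome feedback}, the learner observes every state but no reward. At the end of the episode it receives a number $Y\in[0,H]$, whose law depends only on $\tau$ and whose mean is $R(\tau)$. The initial state $x_1^k$ of episode $k$ may be chosen by an adversary who has seen the earlier episodes. The policy $\pi_k$ may be randomized and history dependent. We study the expected regret
\[
\Reg(K)=\E\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_1^k)=\E\sum_{k=1}^K\sum_{h=1}^H g_h(x_h^k,a_h^k).
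\]
The terms $r_i(x_i,a_i)+V^*_{i+1}(x_{i+1})-Q_i^*(x_i,a_i)$ are martingale differences. This gives the second equality. It also shows that, however the later actions are chosen,
\begin{equation}\label{eq:identity}
\E\Big[Y+\sum_{i>h}g_i(x_i,a_i)\ \Big|\ \text{history through }a_h\Big]=\sum_{i<h}r_i(x_i,a_i)+Q_h^*(x_h,a_h).
\end{equation}

The learner knows a metric $D$ on $\cS\times\cA$. We say that the \emph{covering dimension} is at most $d$ if there is an $\epsilon$-net of size at most $\lceil1/\epsilon\rceil^d$ for every $\epsilon\in(0,1]$. Our assumption is the one in \cite{ss19}.

\begin{assumption}[Lipschitz $Q^*$]\label{as:lip}
For all $h,x,a,x',a'$, we have $|Q_h^*(x,a)-Q_h^*(x',a')|\le D((x,a),(x',a'))$.
\end{assumption}

An \emph{$\epsilon$-aggregation} with $N$ \emph{cells} is a known map $\phi:\cS\times\cA\to[N]$ such that
\[
|Q_h^*(x,a)-\theta_h(\phi(x,a))|\le\epsilon\qquad\text{for all }h,x,a,
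\]
for some unknown tables $\theta_h$. Under Assumption~\ref{as:lip}, rounding to an $\epsilon$-net of size $N$ gives one. With per-step rewards, Theorem 4.1 of \cite{ss19} states that, with probability $1-p$, Q-learning on this net has regret
\begin{equation}\label{eq:ss}
O\big(\sqrt{H^4NT\log(NT/p)}+\epsilon T\big),\qquad T=HK.
\end{equation}
If the model itself is Lipschitz, outcome feedback is not an obstacle.

\begin{proposition}\label{prop:model}
Suppose that the initial state is fixed and the covering dimension is at most $d$. Suppose that $|r_h(z)-r_h(z')|$ and $\|\P_h(\cdot|z)-\P_h(\cdot|z')\|_1$ are at most $D(z,z')$ for all $h$ and all pairs $z,z'$. For $\Delta\le1/2$, a policy of expected suboptimality $O(\Delta)$ can be found from $(H/\Delta)^{O((d+1)^2)}$ episodes of outcome feedback.
\end{proposition}

The proof, in Appendix~\ref{app:model}, combines \eqref{eq:ss} with backward policy search \cite{bkns03}. We will also use the following standard bound.

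\begin{lemma}[Azuma--Hoeffding]
A sum of $n$ martingale differences, each at most $b$ in absolute value, exceeds $b\sqrt{2n\gamma}$ with probability at most $e^{-\gamma}$.
\end{lemma}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$ and $[\P_hv](x,a)=\E_{x'\sim\P_h(\cdot|x,a)}v(x')$. The \emph{menu} of a state is $X(x)=\{\phi(x,a):a\in\cA\}$. To \emph{play} a cell $c\in X(x)$ means to take a fixed action $a$ with $\phi(x,a)=c$. We let $A\ge2$ bound the size of every menu. Menus have size at most $\min\{|\cA|,N\}$, so infinite action sets are allowed. All maps are assumed measurable.

\section{Algorithm}

Identity~\eqref{eq:identity} suggests a way to compare two cells $c_+,c_-$ of a menu. Draw a uniform sign $\zeta$, play $c_\zeta$, and compute $2\zeta Y$. The unknown past rewards cancel in expectation. What remains is $\theta_h(c_+)-\theta_h(c_-)$, with a bias caused by the gaps of later actions. If each later action is itself chosen from such biased comparisons, the bias can grow by a constant factor at every step.

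To slow this growth, we cut $[H]$ into $\lceil H/L\rceil$ consecutive \emph{blocks} of length at most $L$. Each \emph{triple} $(h,c,c')\in[H]\times[N]^2$ has its own bandit learner. When the triple is tested, that learner chooses the actions until the end of the block. Its policy class $\Pi_h$ consists of one ordering of $[N]$ for each step of the block after $h$. Such a policy plays the first available cell in the ordering. Set
\begin{gather*}
\gamma=\ln(5H^3N^2K^2),\qquad \Lambda=HN\ln N+\gamma,\qquad B=A^{L-1},\\
\eta=\min\Big\{1,\sqrt{\frac{HN^2\Lambda\gamma}{BK}}\Big\},\qquad
\beta_n=H^2\Big(\frac{\Lambda}{\eta n}+\eta B\Big)+H\epsilon .
\end{gather*}
Note that $\ln|\Pi_h|+\gamma\le\Lambda$.

The bandit learner is EXP4 \cite{acfs02} with implicit exploration \cite{neu15}. It keeps a distribution $\mu$ on $\Pi_h$, initially uniform. Let $\sigma$ be the segment of the trajectory that it controlled. Write $\pi\vdash\sigma$ if $\pi$ agrees with all actions in $\sigma$, and let $P(\sigma)=\mu\{\pi:\pi\vdash\sigma\}$. On receiving a loss $z\in[0,1]$, the learner updates
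\begin{equation}\label{eq:update}
\mu(\pi)\ \propto\ \mu(\pi)\,e^{-\eta\wh z(\pi)},\qquad \wh z(\pi)=\frac{z\,\I[\pi\vdash\sigma]}{P(\sigma)+\eta}.
\end{equation}

\begin{algorithm}[t]
\caption{Net-based Comparison Learning (\textsc{NbCl})}\label{alg:main}
\begin{algorithmic}[1]
\State For every triple, set $\wh d_h(c,c')\gets0$ and $w_h(c,c')\gets\infty$
\For{episode $k=1\to K$}
 \State Receive $x_1$, then draw independent coins $\xi_1,\dots,\xi_H\sim\mathrm{Bernoulli}(1/(2H))$
 \For{step $h=1\to H$}
  \If{$\xi_i=0$ for all $i<h$ in the block of $h$}\Comment{comparison step}
   \State $X'\gets\{c\in X(x_h):\wh d_h(c',c)\le w_h(c',c)\ \forall c'\in X(x_h)\}$, or $X(x_h)$ if this is empty
   \State $(c_+,c_-)\gets$ a maximizer of $w_h$ on $X'\times X'$
   \State $u_h\gets\min\{H,2w_h(c_+,c_-)\}$
   \State Draw a uniform sign $\zeta$ and play $c_\zeta$
   \State If $\xi_h=1$, start a \emph{test} of $(h,c_+,c_-)$ and draw $\pi$ from its bandit learner
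  \Else\Comment{delegated step}
   \State Play the cell chosen by $\pi$
  \EndIf
 \EndFor
 \State Receive $Y$
 \If{some test was started}
  \State Take the \emph{last} test, with triple $(h,c,c')$, sign $\zeta$ and segment $\sigma$
  \State $W\gets$ the sum of $u_i$ over all steps $i$ after the block of $h$
  \State \emph{Record} $(\zeta,Y,W)$ for this triple, and let $(\zeta_t,Y_t,W_t)_{t\le n}$ be all its records
  \State $\wh d_h(c,c')\gets\frac2n\sum_t\zeta_tY_t$ and $w_h(c,c')\gets11\beta_n+\frac2n\sum_tW_t$
  \State Apply \eqref{eq:update} to this triple's learner with $z=1-(Y+W)/H^2$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the details. The entry $\wh d_h(c,c')$ estimates $\theta_h(c)-\theta_h(c')$, and $w_h(c,c')$ is its confidence width. The quantity $W\le H(H-1)$ has two roles. It is an optimism bonus for the bandit learner, and it is an observable bound on the bias of the comparison. The algorithm builds no transition model. It is not computationally efficient, because it keeps weights on orderings.

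\section{Analysis}

In both lower bounds, the MDP is drawn uniformly from a finite family known to the learner. All members have the same states, actions, initial state, dynamics, metric and aggregation map. Only the rewards differ.

\begin{theorem}[main result]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Whenever $C\ln A\le H\le A^2$, there is a family of MDPs with horizon $H$ and $A$ actions such that:
\begin{itemize}
\item $(\cS\times\cA,D)$ is isometric to a subset of $[0,1]$, and Assumption~\ref{as:lip} holds;
\item there is a $0$-aggregation with $A^6$ cells;
\item for every learner with outcome feedback and every $k\le\exp(c\sqrt{H\ln A})$,
\[
\E\big[(V_1^*-V_1^{\pi_k})(x_1)\big]\ge\frac1{2A^6}.
\]
\end{itemize}
The family can be chosen so that (a) the dynamics are deterministic and $Y\in\{0,H\}$. It can instead be chosen so that (b) $Y=R(\tau)$ exactly.
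\end{theorem}

With per-step rewards, \eqref{eq:ss} beats this accuracy after $\mathrm{poly}(A,H)$ episodes. In case (a) the learner can replay any prefix, so scoring many continuations of a visited state does not help. The next theorem concerns approximate state abstractions in the usual sense \cite{ahl16}.

\begin{theorem}[two actions]\label{thm:two}
For every integer $b\ge1$ and infinitely many $H$, there is a family of MDPs with horizon $H$ and two actions, and a map $\psi$ from $\cS$ to a set of size $H^{O(b)}$, such that
\[
\psi(x)=\psi(x')\quad\Longrightarrow\quad|Q_h^*(x,a)-Q_h^*(x',a)|\le H^{-b}\ \text{ for all }h,a.
\]
Every learner with outcome feedback has $\E[(V_1^*-V_1^{\pi_k})(x_1)]\ge1$ for all $k\le\exp(H^{1/4})$.
\end{theorem}

Hence no bound of the form $\mathrm{poly}(H,N)K^{1-\alpha}+\mathrm{poly}(H)\,\epsilon K$ with $\alpha>0$ can replace \eqref{eq:ss}, even for two actions. The following bound does hold.

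\begin{theorem}[upper bound]\label{thm:upper}
Let $\kappa=17H\gamma$ and $L=\min\{H,\lceil\sqrt{H\ln\kappa/\ln A}\,\rceil\}$. For every MDP with an $\epsilon$-aggregation with $N$ cells, \textsc{NbCl} satisfies
\[
\Reg(K)\le O(H^4\gamma^2)\cdot\exp\big(2\sqrt{H\ln A\,\ln\kappa}\big)\cdot\big(\sqrt{N^3K}+\epsilon K\big).
\]
Under Assumption~\ref{as:lip} in covering dimension $d$, taking $\epsilon=K^{-1/(3d+2)}$ makes the last factor $O_d(K^{(3d+1)/(3d+2)})$.
\end{theorem}

Together, the bounds give the dependence on the horizon. The calculation is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:price}
Fix $\alpha\in(0,1/5)$. Let $F(H)$ be the infimum of all $F$ with the following property. For every $K$ and every space of covering dimension at most one, some learner with outcome feedback has regret at most $FK^{1-\alpha}$ on all horizon-$H$ MDPs satisfying Assumption~\ref{as:lip}. Then, as $H\to\infty$,
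\begin{align*}
\Omega(\sqrt{H\log H})&\le\ln F(H)\le O(\sqrt H\log H)&&\text{with at most $H$ actions},\\
\Omega(H)&\le\ln F(H)\le O(H\log H)&&\text{with arbitrary action sets}.
\end{align*}
\end{corollary}

\subsection{Lower Bound Analysis}

We start with two lemmas. The first is a form of potential-based shaping \cite{nhr99}. It lets us choose $Q^*$ and the dynamics separately. Call $V_1^*(x_1)-R(\tau)$ the \emph{shortfall} of a trajectory. Its mean is the suboptimality of the policy.

\begin{lemma}\label{lem:realize}
Take any dynamics and any functions $f_h:\cS\times\cA\to[0,1/2]$. Put $v_h(x)=\max_af_h(x,a)$, $v_{H+1}=0$ and $r_h=\frac12+f_h-\P_hv_{h+1}$. Then $r_h\in[0,1]$ and $Q_h^*=f_h+(H-h+1)/2$. The shortfall of a trajectory is
\[
\sum_{h=1}^H\big(\bar v_h-f_h(x_h,a_h)\big),\qquad\text{where }\ \bar v_1=v_1(x_1),\quad\bar v_h=[\P_{h-1}v_h](x_{h-1},a_{h-1}).
\]
\end{lemma}
\begin{proof}
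The stated $Q^*$ solves the Bellman equations. Also, $V_1^*(x_1)=H/2+\bar v_1$ and $R(\tau)=H/2+\sum_hf_h(x_h,a_h)-\sum_{h\ge2}\bar v_h$.
\end{proof}

We call $\bar v_h-f_h(x_h,a_h)$ the \emph{cost} of step $h$. After a deterministic transition, $\bar v_h=v_h(x_h)$.

\begin{lemma}\label{lem:couple}
Let MDPs indexed by a random secret $s$ share their dynamics and initial state. Let $\Delta\in(0,H]$, and call some pairs $(s,\tau)$ bad. Suppose that:
\begin{enumerate}
\item under any policy independent of $s$, the pair $(s,\tau)$ is bad with probability at most $\delta$;
\item if $(s,\tau)$ is not bad, the shortfall is at least $\Delta$, and the law of $Y$ is within total variation $\delta$ of a law $\lambda_\tau$ that does not depend on $s$.
\end{enumerate}
Then every learner has $\E[(V_1^*-V_1^{\pi_k})(x_1)]\ge\Delta/2$ for all $k\le\Delta/(8H\delta)$.
\end{lemma}
\begin{proof}
Consider a null run of the learner in which outcomes are drawn from $\lambda_\tau$. Its policies are independent of $s$. Couple it with the real run. The runs can separate in an episode only if the null trajectory is bad or the coupling of the outcomes fails. This has probability at most $2\delta$ per episode. So the $k$-th real trajectory is bad with probability at most $2k\delta$. Every shortfall is at least $-H$. The expected shortfall is therefore at least $\Delta-2k\delta(\Delta+H)\ge\Delta/2$.
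\end{proof}

{\bf The construction.} Fix integers $\ell\ge1$, $q\ge4\ell$ and $J\ge2$, and a weight $\omega>0$. The secret $s$ is uniform in $\Z_q^{4\ell}$. A \emph{literal} is a triple $e=(i,j,y)\in[4\ell]^2\times\Z_q$. Its truth value is
\[
\chi(e)=\I[s_j-s_i=y].
\]
For a list $E$ of literals, $\chi(E)$ counts its true entries with multiplicity. The literal $(1,1,0)$ is always true, and $\bot=(1,1,1)$ is always false.

There are $q$ actions. The state is the history of the episode so far. Each state-action pair has a \emph{label}, which is a pair of literals and does not depend on $s$. We define each $f_h$ as a function of the label, and take the rewards from Lemma~\ref{lem:realize}. Thus the label is a $0$-aggregation. Transitions from a state that cannot occur at step $h$ may be set arbitrarily.

An episode has $J$ stages. Stage $t$ has weight $\omega_t=2^{1-t}\omega$ and turns a list $E_{t-1}$ of $\ell$ literals into another such list $E_t$. The list $E_0$ consists of $\ell$ copies of $(1,1,0)$. At most $2\ell$ indices occur in $E_{t-1}$. The $2\ell$ smallest indices that do not occur are the \emph{pivots} of the stage. The stage has two parts.

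\begin{itemize}
\item \emph{Splitting ($2\ell$ steps).} Each entry $e=(i,j,y)$ of $E_{t-1}$ is used in two steps, and each step has its own pivot $p$. Action $a\in\Z_q$ has the label $\big((i,p,a),(p,j,y-a)\big)$. Taking it appends both literals to a list $F_t$, which starts empty. At these steps,
\[
f_h(e',e'')=\omega_t\big(\chi(e')+\chi(e'')\big).
\]
\item \emph{Discarding ($3\ell$ steps).} Start from the list $F_t$ of $4\ell$ literals. An action removes one entry $e$ of the current list and has the label $(e,e)$. Every entry is offered, with repetitions to fill the $q$ actions. At these steps,
\[
f_h(e',e'')=\omega_t\big(1-\chi(e')\big).
\]
\end{itemize}
The $\ell$ remaining entries form $E_t$. After the last stage, $f_h=0$ and the steps are \emph{idle}. This means that transitions are deterministic and all actions have the label $(\bot,\bot)$, so the cost is zero.

\begin{claim}[cost of a stage]\label{cl:cost}
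If $\chi(E_t)<\ell$, then stage $t$ costs exactly $2\ell\omega_t+2\omega_t\chi(E_{t-1})-\omega_t\chi(E_t)$.
\end{claim}
\begin{proof}
Consider a step that splits $e$. The action $a=s_p-s_i$ makes the first new literal true. If $e$ is true, it makes the second true as well. If $e$ is false, no action makes both true, since together they imply $e$. Hence $v_h(x_h)=\omega_t(1+\chi(e))$. In total, splitting costs
\[
\omega_t\big(2\ell+2\chi(E_{t-1})-\chi(F_t)\big).
\]
At each discarding step the current list contains $E_t$, so it has a false entry. Hence $v_h(x_h)=\omega_t$, and removing $e$ costs $\omega_t\chi(e)$. In total, discarding costs $\omega_t(\chi(F_t)-\chi(E_t))$.
\end{proof}

Since $2\omega_{t+1}=\omega_t$, these costs telescope. If $\chi(E_t)<\ell$ for all $t$, then
\begin{equation}\label{eq:short}
\text{shortfall}=6\ell\omega-\omega_J\big(2\ell+\chi(E_J)\big)\ \ge\ 4\ell\omega .
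\end{equation}
Moreover, $V_1^*(x_1)=H/2+2\omega$ for every secret. So the return of such a trajectory depends on the secret only through the exponentially small term $\omega_J\chi(E_J)$. The optimal policy escapes \eqref{eq:short} by keeping every literal true. A learner is unlikely to do so.

\begin{claim}[escaping is unlikely]\label{cl:rare}
For every fixed trajectory and stage $t$, we have $\Pr_s[\chi(E_t)=\ell]\le q^{-\ell/2}$.
\end{claim}
\begin{proof}
Condition on the coordinates of $s$ that are not pivots of stage $t$. Each entry of $F_t$ contains exactly one pivot $p$ and is true for exactly one value of $s_p$. Each pivot occurs in two entries of $F_t$, so $E_t$ involves at least $\ell/2$ distinct pivots. Their values are independent and uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
q=A,\qquad\ell=\Big\lfloor\sqrt{\frac H{12\log_2A}}\Big\rfloor,\qquad J=\lceil\ell\log_2A\rceil,\qquad N=A^6,\qquad\omega=\frac1{4\ell N}.
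\]
For large $C$ we have $A\ge16$ and $44\le\ell\le A/4$. Also $(5\ell+1)J\le12\ell^2\log_2A\le H$, so the stages fit in an episode with one spare step each.

There are at most $((4\ell)^2q)^2\le N$ labels. Place the state-action pairs that have the $m$-th label at distinct points of $[(m-1)/N,(m-\frac12)/N]$. Let $D$ be the distance on the line. Different labels are at distance at least $1/(2N)$, and each $f_h$ takes values in $[0,2\ell\omega]=[0,1/(2N)]$. So Assumption~\ref{as:lip} holds. We will apply Lemma~\ref{lem:couple} with $\Delta=4\ell\omega=A^{-6}$ and $\delta=2HA^{-\ell/2}$.

\emph{Case (a).} Let $Y=H\cdot\mathrm{Bernoulli}(R(\tau)/H)$. Call $(s,\tau)$ bad if $\chi(E_t)=\ell$ for some $t$. Under a policy independent of $s$, the trajectory is independent of $s$. By Claim~\ref{cl:rare}, it is bad with probability at most $JA^{-\ell/2}\le\delta$. Let $\lambda_\tau$ be the law of $Y$ obtained by replacing $\chi(E_J)$ with $0$ in \eqref{eq:short}. For pairs that are not bad, the total variation error is at most $\ell\omega_J/H\le2^{-J}\le\delta$.

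\emph{Case (b).} Now give every stage the weight $\omega$, and insert a lottery step after it. On entering this step, the environment does one of two things, each with probability $1/2$.
\begin{itemize}
\item It draws a uniform entry $e$ of $E_t$. The next stage starts from $\ell$ copies of $e$ in place of $E_t$.
\item It sets $e=\bot$ and \emph{stops}, so that all later steps are idle.
\end{itemize}
At the lottery step every action has the label $(e,e)$, and $f_h(e',e'')=2\ell\omega\chi(e')$. Hence $\bar v_h=\omega\chi(E_t)$, and the step costs $\omega\chi(E_t)-2\ell\omega\chi(e)$.

By Claim~\ref{cl:cost} the costs telescope again. Suppose the episode stops after stage $t$ and none of $E_1,\dots,E_t$ is entirely true. Then the shortfall is exactly $2\ell\omega(t+1)\ge\Delta$, and the return does not depend on $s$. Let $\lambda_\tau$ be the point mass at this return, and call all other pairs bad. Their probability is at most $JA^{-\ell/2}+2^{-J}\le\delta$.

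In both cases, $H\le A^2$ gives
\[
\frac{\Delta}{8H\delta}\ge\frac{A^{\ell/2-10}}{16}\ge A^{\ell/4}\ge\exp(c\sqrt{H\ln A}).\qedhere
\]
\end{proof}

Theorem~\ref{thm:two} follows by offering only a few random entries at each discarding step. The details are in Appendix~\ref{app:two}.

\subsection{Regret Analysis}

We now prove Theorem~\ref{thm:upper}. The first lemma adapts the analysis of \cite{neu15} to trajectory segments. Its proof is in Appendix~\ref{app:bandit}.

\begin{lemma}\label{lem:bandit}
Run update \eqref{eq:update} with $\eta\le1$ on a finite class $\Pi$ of deterministic policies, each making at most $L-1$ choices among at most $A$ options. The environment of round $t$ may depend on the past. Given the past and the segment, the law of the loss $z_t\in[0,1]$ must not depend on which policy was drawn. Let $\bar z_t(\pi)$ be the expected loss of $\pi$ in round $t$, given the past. For any fixed $\pi^\circ\in\Pi$, with probability at least $1-2e^{-\gamma}$,
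\[
\sum_{t\le n}\big(z_t-\bar z_t(\pi^\circ)\big)\le\frac{3(\ln|\Pi|+\gamma)}\eta+3\eta Bn\qquad\text{for all }n.
\]
\end{lemma}

Call the tables \emph{valid} if $|\wh d_h(c,c')-\theta_h(c)+\theta_h(c')|\le w_h(c,c')$ for all triples. Suppose they are, and let $c^*$ maximize $\theta_h$ on the menu at a comparison step. Then $c^*\in X'$. Every $c\in X'$ satisfies
\[
\theta_h(c^*)-\theta_h(c)\le\wh d_h(c^*,c)+w_h(c^*,c)\le2w_h(c^*,c).
\]
So with valid tables, a comparison step at \emph{any} state has
\begin{equation}\label{eq:gap}
g_h(x_h,a_h)\le u_h+2\epsilon .
\end{equation}
For the $t$-th record of a triple $(h,c,c')$, let $G_t=\sum_{i>h}g_i(x_i,a_i)$ be the sum of the later gaps in that episode.

\begin{lemma}\label{lem:valid}
With probability at least $1-1/(H^2K)$, the tables are always valid, and the first $n$ records of each triple satisfy, for every $n\ge1$,
\begin{equation}\label{eq:G}
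\sum_{t\le n}G_t\le\sum_{t\le n}W_t+4n\beta_n .
\end{equation}
\end{lemma}
\begin{proof}
Include the coins $\xi_1,\dots,\xi_H$ in the history from the start of each episode. Then whether the episode is recorded for $(h,c,c')$ is determined once $x_h$ is seen, before the sign is drawn. The records therefore arrive at stopping times.

Fix a triple. For its $t$-th record, let $m_t\in[0,H]$ be the right side of \eqref{eq:identity}. Let $d_t$ be the $Q_h^*$-value of playing $c$ at $x_h$ minus that of playing $c'$. It is within $2\epsilon$ of $\theta_h(c)-\theta_h(c')$. By \eqref{eq:identity}, both $Y_t+G_t-m_t$ and $2\zeta_t(Y_t+G_t)-d_t$ are martingale differences. They are bounded by $H^2$ and $3H^2$. Let $\pi^\circ\in\Pi_h$ order the cells at step $i$ by decreasing $\theta_i$.

Put $\rho_n=H^2(\Lambda/\eta+\eta Bn)$. Then $n\beta_n=\rho_n+H\epsilon n$ and $H^2\sqrt{2n\gamma}\le\rho_n$. Apply Azuma--Hoeffding and Lemma~\ref{lem:bandit}. Except with probability $5Ke^{-\gamma}$, for all $n\le K$,
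\begin{align}
\sum_{t\le n}(Y_t+G_t-m_t)&\le\rho_n,\label{eq:c1}\\
\Big|\sum_{t\le n}\big(2\zeta_t(Y_t+G_t)-d_t\big)\Big|&\le3\rho_n,\label{eq:c2}\\
\sum_{t\le n}\big(H^2(1-\bar z_t(\pi^\circ))-Y_t-W_t\big)&\le3\rho_n.\label{eq:c3}
\end{align}
A union bound over the $HN^2$ triples gives the stated probability.

On this event we use induction over episodes. The initial tables are valid. Suppose that they have been valid so far, and that a triple receives its $n$-th record. The quantity $H^2(1-\bar z_t(\pi^\circ))$ is the mean of $Y+W$ when $\pi^\circ$ finishes the block and comparison steps follow. Each action of $\pi^\circ$ has gap at most $2\epsilon$. The tables were valid during the episode of record $t$, so \eqref{eq:gap} holds at every state that this continuation can reach. By \eqref{eq:identity},
\[
H^2(1-\bar z_t(\pi^\circ))\ge m_t-2H\epsilon .
\]
Adding \eqref{eq:c1} and \eqref{eq:c3} now gives $\sum_t(G_t-W_t)\le4\rho_n+2H\epsilon n$, which implies \eqref{eq:G}. Since $G_t\ge0$, inequality \eqref{eq:c2} then yields
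\[
\big|\wh d_h(c,c')-\theta_h(c)+\theta_h(c')\big|\le2\epsilon+\frac{3\rho_n}n+\frac2n\sum_{t\le n}G_t\le11\beta_n+\frac2n\sum_{t\le n}W_t .
\]
So the updated tables are valid.
\end{proof}

It remains to sum the widths. Let $I_h^k$ indicate that $h$ is a comparison step of episode $k$, and set $u_h^k=0$ at other steps. Define
\[
\Gamma=\frac{H^3N^2\Lambda\gamma}\eta+K(H^2\eta B+H\epsilon),\qquad
U_j=\E\sum_{k=1}^K\ \sum_{h\text{ in blocks }\ge j}u_h^k .
\]

\begin{claim}[one factor $\kappa$ per block]\label{cl:rec}
We have $U_j\le92H\Gamma+\kappa U_{j+1}$. Consequently, $U_1\le6\Gamma\kappa^{\lceil H/L\rceil}$.
\end{claim}
\begin{proof}
Let $R_h^k$ indicate that episode $k$ records a test started at step $h$. This happens exactly when $I_h^k=1$, the coin $\xi_h$ is $1$, and all coins in later blocks are $0$. These coins are independent of $(I_h^k,u_h^k)$, and $(1-\frac1{2H})^H\ge\frac12$. Hence
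\begin{equation}\label{eq:thin}
\E[u_h^k]\le4H\,\E[R_h^ku_h^k].
\end{equation}

Fix a triple at step $h$. In the episode of its first record, $u_h\le H$. In the episode of its $(n+1)$-th record, $u_h\le22\beta_n+\frac4n\sum_{t\le n}W_t$. Sum over $n$, using $\sum_{n\le K}1/n\le\gamma$, and then over the triples of block $j$. Each episode has at most one record, so
\[
\sum_k\ \sum_{h\text{ in block }j}R_h^ku_h^k\le23\Gamma+4\gamma\sum_k\ \sum_{i\text{ in blocks }>j}u_i^k .
\]
With \eqref{eq:thin}, this gives $U_j-U_{j+1}\le92H\Gamma+16H\gamma U_{j+1}$. To finish, sum the geometric series and use $\kappa-1\ge16H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sum of all gaps is at most $H^2K$. So the failure event of Lemma~\ref{lem:valid} adds at most $1$ to any expected sum of gaps. By \eqref{eq:gap}, comparison steps contribute at most $U_1+2\epsilon HK+1$ to the regret.

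Every delegated step belongs to a test. The test is recorded if all coins in later blocks are $0$. This event has probability at least $1/2$ and is independent of the gaps inside the block. So delegated steps contribute at most twice the expected sum of $G_t$ over all records. By \eqref{eq:G}, this is at most $2(U_1+4\Gamma+1)$. Claim~\ref{cl:rec} now gives
\[
\Reg(K)=O\big(\Gamma\kappa^{\lceil H/L\rceil}\big).
\]

Note that $\Lambda\le2HN\gamma$. If $\eta=1$, then $K\le2H^2N^3\gamma^2$, and the trivial bound $HK$ proves the theorem. Otherwise $\Gamma\le3H^3\gamma\sqrt{BN^3K}+\epsilon HK$. By the choice of $L$, both $B$ and $\kappa^{\lceil H/L\rceil-1}$ are at most $\exp(\sqrt{H\ln A\ln\kappa})$. The theorem follows.
\end{proof}

\section{Conclusion}

A Lipschitz $Q^*$, or even an exact lookup table for $Q^*$, does not make learning from outcomes efficient. With $H$ actions the price is $\exp(\widetilde\Theta(\sqrt H))$, although the same problems are easy with per-step rewards.

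Two questions remain open. First, our exponent $(3d+1)/(3d+2)$ is larger than the exponent $(d+1)/(d+2)$ of \cite{ss19}. We do not know whether the latter is compatible with a horizon factor of $\exp(\widetilde O(\sqrt H))$. Second, the metric in Theorem~\ref{thm:lower} is not a product of a state metric and an action metric, and Theorem~\ref{thm:two} controls only one resolution. So our lower bounds do not cover a $Q^*$ that is Lipschitz on a product of two Euclidean cubes of fixed dimension.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:model}}\label{app:model}
\begin{proof}
Take an $\epsilon$-net of size $N\le\lceil1/\epsilon\rceil^d$ with $\epsilon=\Delta/H^2$, and put $p_0=\Delta/(H^2N^2)$. A trajectory \emph{reaches} the triple $(h,c,c')$ if $c,c'\in X(x_h)$. Call the triple \emph{significant} if some policy reaches it with probability at least $p_0$.

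We first learn to reach the significant triples. For each triple, form an auxiliary MDP of horizon $h$. Its last state is replaced by the bit $\I[c,c'\in X(x_h)]$, and its only reward is this bit. The learner can compute these rewards. Truncate $D$ at $1$, and put the two new states at distance $1$ from everything else. All values lie in $[0,1]$ and the transitions are Lipschitz, so Assumption~\ref{as:lip} holds. Run the algorithm of \cite{ss19} on a sufficiently fine net. By \eqref{eq:ss}, after $(H/p_0)^{O(d+1)}$ episodes the uniform mixture of its policies is $p_0/2$-optimal. If the triple is significant, this mixture reaches it with probability at least $p_0/2$.

Next we define a Markov policy $\pi$ backward in $h$. Once its later steps are fixed, $Q_h^\pi=r_h+\P_hV_{h+1}^\pi$ is $H$-Lipschitz. For each triple $(h,c,c')$, follow the mixture found above. If the triple is reached, play $c$ or $c'$ according to a uniform sign $\zeta$, and then follow $\pi$. The mean of $2\zeta Y$ is within $2H\epsilon$ of $Q_h^\pi(c)-Q_h^\pi(c')$. For a significant triple, $\widetilde O(1/(p_0\epsilon^2))$ episodes therefore give an estimate $\wh d_h(c,c')$ with error at most $3H\epsilon$.

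At state $x$, let $\pi$ play a cell $c\in X(x)$ minimizing $\max_{c'\in X(x)}\wh d_h(c',c)$. If all triples from this menu are significant, the action maximizes $Q_h^\pi(x,\cdot)$ up to $8H\epsilon$. Under any policy, this condition fails at step $h$ with probability at most $N^2p_0$. The performance difference identity gives
\[
(V_1^*-V_1^\pi)(x_1)=\sum_h\E_{\pi^*}\big[Q_h^\pi(x_h,a_h)-V_h^\pi(x_h)\big]\le8H^2\epsilon+H^2N^2p_0=9\Delta .
\]
Making the total failure probability at most $\Delta/H$ costs logarithmic factors. There are $HN^2$ triples, and $1/p_0=(H/\Delta)^{O(d+1)}$. This gives the stated number of episodes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
\begin{proof}
Let $m=4(b+1)$, and let $\ell$ be a large power of $4$. Use the construction with halving weights and the outcomes of case (a), with $q=8\ell$, $J=\sqrt\ell$ and $\omega=1/8$. Call its steps \emph{moves}. We make three changes.

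First, on entering a discarding move, the environment draws $m$ entries of the current list uniformly with replacement. Only these are offered. If a fraction $\rho$ of the list is true, then $\bar v_h=\omega_t(1-\rho^m)$. So removing $e$ now costs $\omega_t\chi(e)-\omega_t\rho^m$.

Second, each move is made in $\log_2q$ binary steps. At a binary step, $f_h$ is the largest old value of $f$ among the moves consistent with the bits chosen so far, including the current bit. Within a move $\bar v_{h+1}=f_h(x_h,a_h)$, so the cost of the move is unchanged. The horizon is $H=5\ell^{3/2}\log_2q$, which is at most $\ell^2$ for large $\ell$.

Let $\psi(x)$ consist of the bits already chosen in the current move, together with either the literal being split and its pivot, or the $m$ drawn literals. It takes $\ell^{O(m)}=H^{O(b)}$ values. Each $f_h$ is a function of $(\psi(x),a)$, where we set $f_h=0$ on values of $\psi$ that cannot occur at step $h$. Take the rewards from Lemma~\ref{lem:realize}. Since $f_h\le1/4$, they lie in $[1/4,3/4]$.

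Third, at the first step of each discarding move with $\rho\le\ell^{-1/2}$, lower the reward by $\omega_t\rho^m$. The rewards stay in $[0,1]$. Each optimal value decreases by an amount between $0$ and
\[
H\ell^{-m/2}\le H^{1-m/4}=H^{-b}.
\]
This proves the claim about $\psi$.

Call $(s,\tau)$ bad if $\chi(F_t)>\sqrt\ell$ for some $t$. Otherwise every discarding move has $\rho\le\ell^{-1/2}$, because its list has more than $\ell$ entries. The lowered rewards then cancel the terms $\omega_t\rho^m$ exactly. As in \eqref{eq:short}, the return is
\[
H/2+2\omega-6\ell\omega+\omega_J\big(2\ell+\chi(E_J)\big).
\]
So the shortfall is at least $4\ell\omega-H^{-b}\ge2$. The law of $Y$ is within $\ell\omega_J/H\le2^{-J}$ of a law independent of $s$.

If $\chi(F_t)>\sqrt\ell$, then at least $\sqrt\ell/2$ of the $2\ell$ pivots occur in a true entry of $F_t$. Fix the trajectory and the non-pivot coordinates. The pivots then have this property independently, each with probability at most $2/q$. A union bound over sets of pivots gives probability at most $(4\ell/q)^{\sqrt\ell/2}=2^{-\sqrt\ell/2}$.

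Lemma~\ref{lem:couple} therefore applies with $\Delta=2$ and $\delta=J2^{-\sqrt\ell/2}$. Since $H^{1/4}=o(\sqrt\ell)$, we have $\Delta/(8H\delta)\ge\exp(H^{1/4})$ for large $\ell$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:price}}\label{app:cor}
\begin{proof}
Theorem~\ref{thm:lower} with $K=\lfloor\exp(c\sqrt{H\ln A})\rfloor$ gives $F(H)\ge K^\alpha/(2A^6)$. For the first lower bound, take $A=H$. For the second, take $A=\lceil e^{\delta H}\rceil$ with a sufficiently small constant $\delta=\delta(\alpha)>0$.

For the upper bounds, apply Theorem~\ref{thm:upper} with $N=\lceil K^{1/5}\rceil$ and $\epsilon=1/N$. We may assume $A\le N+1$. The regret is $O(\Phi K^{4/5})$, where $\Phi=H^4\gamma^2\exp(2\sqrt{H\ln A\ln\kappa})$.

If $\ln K>H^3$, then $\ln\Phi=o(\ln K)$ uniformly in $H$. So $\Phi=O(K^{1/5-\alpha})$. If $\ln K\le H^3$, then $\ln\kappa=O(\ln H)$ and $\ln\Phi=O(\sqrt{H\ln A\ln H})$. For $A\le H$ this is $O(\sqrt H\ln H)$. In general, by the AM--GM inequality, it is at most $(1/5-\alpha)\ln K+O(H\ln H)$.
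\end{proof}

\subsection{Proof of Lemma~\ref{lem:bandit}}\label{app:bandit}
\begin{proof}
Write $\E_t$ for expectation given the past. Let $\nu_t$ be the measure on segments that uses the transition kernels for states and counting measure for choices. Its total mass is at most $B$. Under a policy $\pi$, the segment has density $\I[\pi\vdash\sigma]$ with respect to $\nu_t$. Under the learner it has density $P_t(\sigma)$, which is positive whenever $\pi^\circ\vdash\sigma$. Define
\[
X_t=\frac\eta{P_t(\sigma_t)+\eta}\in[0,1],\qquad y_t=\frac{\eta z_t\,\I[\pi^\circ\vdash\sigma_t]}{P_t(\sigma_t)}.
\]
Then $\E_tX_t\le\eta B$ and $\E_ty_t=\eta\bar z_t(\pi^\circ)$.

We have $\langle\mu_t,\wh z_t\rangle\ge z_t-X_t$ and $\eta\langle\mu_t,\wh z_t^{\,2}\rangle\le X_t$. The exponential weights inequality for nonnegative losses is
\[
\sum_{t\le n}\big(\langle\mu_t,\wh z_t\rangle-\wh z_t(\pi^\circ)\big)\le\frac{\ln|\Pi|}\eta+\frac\eta2\sum_{t\le n}\langle\mu_t,\wh z_t^{\,2}\rangle .
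\]
Hence
\[
\sum_{t\le n}\big(z_t-\wh z_t(\pi^\circ)\big)\le\frac{\ln|\Pi|}\eta+\frac32\sum_{t\le n}X_t .
\]
Since $e^{X_t}\le1+2X_t$, we have $\E_te^{X_t}\le e^{2\eta B}$. Since $\eta\wh z_t(\pi^\circ)\le y_t/(1+y_t)\le\ln(1+y_t)$, we have $\E_te^{\eta\wh z_t(\pi^\circ)}\le e^{\eta\bar z_t(\pi^\circ)}$. Apply Ville's inequality to the two resulting supermartingales. With probability at least $1-2e^{-\gamma}$, for all $n$,
\[
\sum_{t\le n}X_t\le2\eta Bn+\gamma,\qquad\sum_{t\le n}\big(\wh z_t(\pi^\circ)-\bar z_t(\pi^\circ)\big)\le\frac\gamma\eta .
\]
Combining the last two displays and using $\eta\le1$ proves the lemma.
\end{proof}

\end{document}
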